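# Minimax Accuracy of Classifiers for Two-level Multivariate Observations with a Fixed Number of Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two normal populations with a common unknown block compound symmetric (BCS) covariance matrix. Each subject has $m$ variables at $u$ replicates, and each population supplies $n/2$ training subjects. Let $n$ be fixed, let $m/u\to c\in(0,n)$ as $u\to\infty$, and let the squared Mahalanobis distance between the within-subject contrasts be at least a given multiple of $u-1$. The minimax expected probability of misclassification over all classifiers is shown to converge to the value of an explicit Gaussian sequence problem. For $c\ge n-1$ this value is found in closed form at every separation. For $c<n-1$ it is found in closed form on an initial interval and at all multiples of its endpoint, and is bounded elsewhere. When $n-1<c<n$, the limiting error at infinite separation is an explicit number strictly between $0$ and $1/2$, whereas every linear classifier has worst-case error at least $1/2$.

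**Keywords** Block compound symmetry; Minimax classification; Error floor; Least favourable prior.

**Mathematics Subject Classification** 62H30; 62C20; 60B20.

## 1 Introduction

Much of the theory of the expected probability of misclassification (EPMC) concerns a prescribed rule. The EPMC of the linear classifier was expanded by Okamoto (1963) in fixed dimension and by Fujikoshi and Seo (1998) in growing dimension. Kubokawa et al. (2013) treated its ridge version. On the side of optimality, Das Gupta (1965) and Kiefer and Schwartz (1965) studied the likelihood ratio rule in fixed dimension. Recently, Bleakley and Ramdas (2026) showed that one observation from each of two distinct normal populations with a common covariance matrix suffices to beat chance, by a margin that depends on the populations.

Roy and Pavlenko (2016) studied the linear classifier for two-level data with BCS covariance structure. They pointed out that this structure weakens the requirement $mu<n$ to $m<n$, so that the replicates may outnumber the subjects. Every replicate carries information on the same within-subject covariance matrix, and this includes the replicates of the subject being classified. It is therefore natural to ask how large $m$ can be, and how accurate any rule can be, when there are many replicates and few subjects.

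In this article we answer these questions for equal sample sizes. The separation is measured on the within-subject contrasts, the part of the data examined in Section 6.1 of Roy and Pavlenko (2016). The remaining part is useless in the worst case once $m\ge n$. Unlike those authors we keep $n$ fixed, and we find the limit of the minimax EPMC when $m/u\to c<n$.

For $n-1<c<n$ the result has no counterpart in one-level data. Even at infinite separation, the limiting minimax EPMC equals

$$
\Phi\left(-\frac12\sqrt{\log\Big(1+\frac{4(n+1)}{(n+2)^2}\cdot\frac{n-c}{c-n+1}\Big)}\right). \tag{1.1}
$$

In this range no linear classifier is uniformly better than a coin. For $m\ge n(u-1)$ no classifier at all is.

The closest earlier work is on testing. Onatski et al. (2014) found the limiting likelihood ratio for sphericity against several spikes, and Banerjee and Ma (2018) decomposed such ratios into cycle statistics. Johnstone and Onatski (2020) treated multivariate regression with unknown covariance, for invariant tests, one spike and, in our notation, $m\le u-1$. Our limiting likelihood ratios have the same form as theirs. However, a minimax theorem must allow mean differences of every rank and size. It must also allow non-invariant rules, because the Hunt–Stein theorem does not apply to the full linear group. For the latter purpose we truncate a prior of Kiefer and Schwartz (1965).

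Section 2 contains the model and the quoted matrix results. Section 3 introduces the statistics on which the classifier is based, and Section 4 derives their asymptotics. The limiting problem is studied in Section 5. The main theorems are in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 BCS covariance structure and minimax EPMC

Put $k=u-1\ge1$ and $K=nk$, where $n\ge2$ is even. The populations $\Pi_1,\Pi_2$ are normal with covariance matrix $I_u\otimes(\Sigma_0-\Sigma_1)+J_u\otimes\Sigma_1$, where $J_u$ is the matrix of ones. The Helmert transformation (Roy and Pavlenko, 2016, Section 3.1) splits an observation into two independent parts:

- an $m$-vector with covariance $\Delta_2=\Sigma_0+k\Sigma_1$;
- an $m\times k$ *contrast matrix* $Y$, whose columns are independent with covariance $\Delta_1=\Sigma_0-\Sigma_1$.

The means and the positive definite matrices $\Delta_1,\Delta_2$ are unrestricted. Let $\delta$ be the difference of the two means of $Y$. The squared Mahalanobis distance is the sum $\mathcal D_1^2+\mathcal D_{-1}^2$ of the contributions of the two parts, with $\mathcal D_{-1}^2=\operatorname{tr}\delta'\Delta_1^{-1}\delta$.

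A classifier is any, possibly randomized, function of the training sample and the new observation. Its EPMC is the average of its two unconditional error probabilities. Define

$$
\lambda=\frac{n(n+2)}{4(n+1)},\qquad \rho=\frac n{n+2},\qquad
\mathcal E^*(\tau)=\inf_{\text{classifiers}}\ \sup_{\lambda\mathcal D_{-1}^2\ge\tau k}\mathrm{EPMC}.
$$

Let $\mathcal E^*(\infty)$ be the decreasing limit of $\mathcal E^*(\tau)$ as $\tau\to\infty$ with $n,m,u$ fixed. Our asymptotic framework is

$$
A:\qquad n\text{ is fixed},\qquad k\to\infty,\qquad m/k\to c\in(0,n).
$$

Condition $A$ is assumed throughout, except in Lemma 1, Theorem 3 and Remark 1.

### 2.2 Canonical form

Let $Y_1,\dots,Y_{n+1}$ be the contrast matrices of all subjects, including the new one, and let $\bar Y$ be their average. Let $O$ be an $(n+1)\times n$ matrix with orthonormal columns orthogonal to the vector of ones. Put

$$X=[Y_1,\dots,Y_{n+1}](O\otimes I_k).$$

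This $m\times K$ matrix is independent of $\bar Y$ and has independent columns with covariance $\Delta_1$. If the new subject comes from $\Pi_j$, then

$$\mathrm EX=\sqrt\lambda\,\delta\,(h_j'\otimes I_k),$$

where $\sqrt\lambda\,h_j$ is $O'$ applied to the indicator vector of the subjects from $\Pi_1$. Direct calculation gives $|h_1|=|h_2|=1$ and $h_1'h_2=\rho$. We write $P_j=h_jh_j'\otimes I_k$ and $\bar P_j=P_j-I/n$.

**Lemma 1** *Let $\pi$ be a prior for $(\delta,\Delta_1)$, and let $\mathbb P_j$ be the resulting law of $X$ when the new subject comes from $\Pi_j$. Then*

$$\mathcal E^*(\tau)\ge\tfrac12\int\min(d\mathbb P_1,d\mathbb P_2)-\pi(\lambda\mathcal D_{-1}^2<\tau k).$$

Proof: Give the first part of an observation the same fixed law in both populations. Give the midpoint of the two means of $Y$ independent $N(0,\nu^2)$ entries. For fixed $(\delta,\Delta_1)$ and either $j$, the matrix $\bar Y$ is independent of $X$, and its total variation distance from $N(0,\nu^2I)$ vanishes as $\nu\to\infty$. The Bayes error therefore tends to the first term. Parameters violating the constraint contribute at most the second term. ∎

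### 2.3 Matrix results

Put $W=XX'$, $\gamma=m/K$ and

$$H=X'W^{-1}X,\qquad \bar H=H-\gamma I,\qquad T_j=W^{-1/2}XP_jX'W^{-1/2}.$$

The matrices $T_j$ and $P_jHP_j$ have the same nonzero eigenvalues. Almost surely the eigenvalues $0$ and $1$ have nonrandom multiplicities. We call the other eigenvalues the *roots* of $T_j$. Set

$$\theta=\gamma+\frac{1-2\gamma}n,\qquad \omega=\frac{\sqrt{\gamma(1-\gamma)(n-1)}}n,\qquad t_\pm=\lim(\theta\pm2\omega),$$

$$\alpha=\frac{n\rho^2-1}{n-1},\quad \beta_\infty=\sqrt{\frac{(n-1)(n-c)}c},\quad \beta(s)=\frac{\beta_\infty s}{s+n},\quad w(s)=\frac{s(s+n)}{(s+1)(s+c)}.$$

Then $|\alpha|<1$, and $\beta_\infty<1$ exactly when $c>n-1$. A number $s\ge0$ is *subcritical* if $\beta(s)<1$.

When $\delta=0$, $H$ is a uniformly distributed projection of rank $m$, which we denote by $H_0$. We quote three facts about this case.

**(M1)** (Asymptotic freeness; Collins and Śniady, 2006.) For every $r\ge0$ and every fixed $n\times n$ matrix $D$,
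$$K^{-1}\operatorname{tr}\big[(\bar H_0\bar P_j)^r\bar H_0(D\otimes I_k)\big]\to0\quad\text{in probability}.$$

**(M2)** (Real second order freeness; Mingo and Popa, 2013.) The centred variables $\operatorname{tr}(\bar H_0\bar P_j)^l$ are jointly asymptotically normal. The limiting covariance for indices $(i,l)$ and $(j,l')$ is zero if $l\ne l'$. If $l=l'$, it is $2l\lim(K^{-2}\operatorname{tr}\bar H_0^2\,\operatorname{tr}\bar P_i\bar P_j)^l$.

**(M3)** (Wachter, 1980; Johnstone, 2008.) With probability tending to one, all roots lie in any given neighbourhood of $[t_-,t_+]$. The spectral law of $P_jH_0P_j$ converges to the free multiplicative convolution of two Bernoulli laws with means $1/n$ and $c/n$. By the $S$-transform formula (Voiculescu, 1987), for small $s$ and $w=w(s)$,

$$k^{-1}\operatorname{tr}(I-wT_j)^{-1}\to c+s\quad\text{in probability}. \tag{2.1}$$

For complex $w$ with $|w|<1/t_+$, let $\zeta(w)$ be the solution in the open unit disc of

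$$\theta+\omega(\zeta+1/\zeta)=1/w, \tag{2.2}$$

with $\theta,\omega$ replaced by their limits. This function is analytic and $\zeta(0)=0$. Substitution gives $\zeta(w(s))=\beta(s)$ for subcritical $s$.

Let $\bar t=t_+$ if $c<n-1$, and $\bar t=1$ otherwise, so that $\|P_jH_0P_j\|\le\bar t+o_P(1)$. Every subcritical $s$ satisfies $w(s)<1/\bar t$. This follows from (2.2) in the first case and from the formula for $w(s)$ in the second. By analytic continuation, (2.1) holds for all subcritical $s$.

## 3 Trace statistics under BCS covariance structure

Our classifier is a function of finitely many of the statistics

$$C_{jl}=\omega^{-l}\big\{\operatorname{tr}(\bar H\bar P_j)^l-\mathrm E\operatorname{tr}(\bar H_0\bar P_j)^l\big\},\qquad j=1,2,\quad l\ge1.$$

Let $\mathbb Q_0$ be the law of independent centred normal pairs $(\xi_{1l},\xi_{2l})$, $l\ge1$, with variances $2l$ and correlation $\alpha^l$. By (M2), the finite-dimensional laws of $(C_{jl})$ converge to those of $\mathbb Q_0$ when $\delta=0$.

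A *configuration* is a finite list $\mathbf s=(s_a)$ of nonnegative numbers. It is subcritical if all its entries are. Put

$$|\mathbf s|=\sum_as_a,\qquad p_l=p_l(\mathbf s)=\sum_a\beta(s_a)^l.$$

The configuration of a parameter point is the list of eigenvalues of $\lambda\delta'\Delta_1^{-1}\delta/k$. Our constraint thus reads $|\mathbf s|\ge\tau$.

The $C_{jl}$ and the roots are unchanged when $X$ is multiplied on the left by a nonsingular matrix, or on the right by $I_n\otimes Q$ with $Q$ orthogonal. If the new subject comes from $\Pi_1$, we may therefore take

$$X=M+G,\qquad M=\sum_a\sqrt{ks_a}\,e_af_a',\qquad f_a=h_1\otimes e_a. \tag{3.1}$$

Here $G$ has independent standard normal entries, and the $e_a$ are coordinate vectors of the appropriate size. The case of $\Pi_2$ follows by the reflection that exchanges $h_1$ and $h_2$.

Below, $\kappa,\kappa_1,\dots$ denote positive constants that do not depend on $k$ or $M$, and $k$ is large. The least singular value of $X$ is $\sigma_{\min}$.

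**Lemma 2** *Let $X=M+G$ with $M$ arbitrary.*

*(a) $\mathrm E\sigma_{\min}^{-r}\le\kappa k^{-r/2}$ for each fixed $r>0$.*

*(b) $\operatorname{Var}\operatorname{tr}g(T_j)\le\kappa\operatorname{Lip}(g)^2$ for every Lipschitz function $g$.*

*(c) For fixed $l$ and $r\ge2$, the $r$th derivative of $C_{jl}$ with respect to $X$ in directions $Z_1,\dots,Z_r$ is at most $\kappa\sigma_{\min}^{-r}\prod_i\|Z_i\|_F$ in absolute value.*

Proof: For (a) we test against a random direction, as in Sankar et al. (2006). Put $d=K-m$ and $p=\lfloor d/4\rfloor$. For a fixed unit vector $z$, the variable $1/(z'W^{-1}z)$ is a mixture of noncentral $\chi^2_{d+1}$ variables. Hence $\mathrm E(z'W^{-1}z)^p\le(2/d)^p$. The average of $(z'W^{-1}z)^p$ over uniform $z$ is at least

$$\sigma_{\min}^{-2p}\,\mathrm Ez_1^{2p}\ge\sigma_{\min}^{-2p}\,\frac{p!}{(m+2p)^p}.$$

Since $p$ is of order $k$, we get $\mathrm E\sigma_{\min}^{-2p}\le(\kappa/k)^p$. Jensen's inequality gives (a).

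With $X^+=X'W^{-1}$, the derivatives in direction $Z$ are

$$DH=X^+Z(I-H)+(I-H)Z'X^{+\prime},\qquad DX^+=-X^+ZX^++(I-H)Z'X^{+\prime}X^+.$$

So an $r$th derivative of $C_{jl}$ is a sum of boundedly many traces of products. Each product contains every $Z_i$ once, $r$ factors of norm $\sigma_{\min}^{-1}$, and other factors of bounded norm. This proves (c).

By the Hoffman–Wielandt inequality, the gradient of $\operatorname{tr}g(T_j)$ has norm at most $2\sqrt K\operatorname{Lip}(g)/\sigma_{\min}$. The Gaussian Poincaré inequality and (a) give (b). Rank-deficient matrices cause no difficulty here or below: they have codimension $d+1$, so almost every translate of a given line or plane misses them. ∎

Each root $t$ corresponds to a plane invariant under $H$ and $P_j$. On this plane $\bar H\bar P_j/\omega$ has trace $(t-\theta)/\omega$ and determinant one. Consequently

$$C_{jl}=\sum_{\text{roots}}2\,\mathsf T_l\Big(\frac{t-\theta}{2\omega}\Big)+\text{constant},\qquad
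-\log(1-wt)=\sum_{l\ge1}\frac{2\zeta_k^l}{l}\,\mathsf T_l\Big(\frac{t-\theta}{2\omega}\Big)+\text{constant}. \tag{3.2}$$

Here $\mathsf T_l$ is the Chebyshev polynomial, and $\zeta_k\to\zeta(w)$ solves (2.2) at the given $k$. The second identity is the usual Chebyshev generating series.

**Lemma 3** *Let $H=H_0$ and $0\le w<1/t_+$. There are constants $b_k(w)$ such that*

$$-\sum_{\text{roots of }T_j}\log(1-wt)-b_k(w)\ \Rightarrow\ \sum_{l\ge1}\frac{\zeta(w)^l\xi_{jl}}l,\qquad \xi\sim\mathbb Q_0,$$

*jointly for $j=1,2$ and finitely many $w$.*

Proof: Since $\zeta(w)<1$, the series in (3.2) and its derivative converge uniformly on an interval containing $[t_-,t_+]$ in its interior, uniformly for large $k$. By (M3), this interval contains all roots with probability tending to one. Extend the remainder after $L$ terms by constants outside the interval. By Lemma 2(b), the variance of its sum over the roots tends to zero as $L\to\infty$, uniformly in $k$. Apply (M2) to the first $L$ terms and let $L$ grow slowly with $k$. ∎

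## 4 Asymptotics for the moments of $C_{jl}$

In this section $X$ has the form (3.1), and $\mathbf s$ may depend on $k$. We put $\alpha_1=1$ and $\alpha_2=\alpha$.

### 4.1 Mean differences of bounded rank

**Lemma 4** *Suppose that $\mathbf s$ has at most $N$ nonzero entries, with $N$ fixed. Then $H$ and $H_0$ can be coupled so that $\operatorname{rank}(H-H_0)\le2N$ and*

$$C_{jl}(H)=C_{jl}(H_0)+\alpha_j^lp_l+o_P(1).$$

*Moreover, $\mathrm EC_{jl}(H)=\alpha_j^lp_l+o(1)$.*

Proof: Put $F=[f_1,\dots,f_N]$, $B=F'HF$ and $S=\operatorname{diag}\{s_a/(s_a+n)\}$. Let $R$ project onto the orthogonal complement of the last $m-N$ rows of $X$. For $a\le N$, let the $a$th column of $Z$ be the $a$th row of $X$ divided by $\sqrt{k(s_a+n)}$. Then

$$I-H=R-RZ(Z'RZ)^{-1}Z'R,\qquad Z'Z=I+o_P(1),\qquad F'Z=S^{1/2}+o_P(1).$$

The projection $R$ is uniform and independent of $Z$. So $x'Ry=(1-\gamma)x'y+o_P(1)$ for columns $x,y$ of $[F,Z]$, and

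$$B=\gamma I+(1-\gamma)S+o_P(1). \tag{4.1}$$

The matrix $U=[F,\,(HF-FB)(B-B^2)^{-1/2}]$ has orthonormal columns. Their span is invariant under $H$, which acts there as

$$J(B)=\begin{bmatrix}B&(B-B^2)^{1/2}\\(B-B^2)^{1/2}&I-B\end{bmatrix}.$$

Thus $B$ determines $H$ up to conjugation by an orthogonal map fixing $F$. The laws of $H$ and $H_0$ are both invariant under these conjugations. Take $H_0$ independent of $B$, and form $B_0,U_0$ from it. Then

$$H_0+U_0\{J(B)-J(B_0)\}U_0' \tag{4.2}$$

has the law of $H$, and this is our coupling. Note that $B_0=\gamma I+o_P(1)$ and $U_0=[F,\ \bar H_0F/\sqrt{\gamma(1-\gamma)}]+o_P(1)$.

For fixed $x,y\in\mathbb R^n$ and $r\ge0$ we have

$$(x\otimes e_a)'(\bar H_0\bar P_j)^r\bar H_0(y\otimes e_b)=o_P(1).$$

Indeed, invariance under $I_n\otimes Q$ lets us replace $e_a,e_b$ by the corresponding columns of an independent uniform orthogonal matrix. Given $H_0$, the form then has variance $O(1/k)$. Its conditional mean is zero for $a\neq b$, and tends to zero by (M1) for $a=b$.

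The columns of $F$ and $\bar P_jF$ have this product form, and $F'\bar P_jF=\alpha_j(1-1/n)I$. Therefore, in probability,

$$U_0'\bar P_j(\bar H_0\bar P_j)^rU_0\to0\quad(r\ge1),\qquad U_0'\bar P_jU_0\to\begin{bmatrix}\alpha_j(1-1/n)I&0\\0&0\end{bmatrix}.$$

Insert (4.2) into $\operatorname{tr}(\bar H\bar P_j)^l$ and expand. Every term containing both $\bar H_0$ and the perturbation is $o_P(1)$. The term containing only the perturbation is $\operatorname{tr}\{\alpha_j(1-1/n)(B-B_0)\}^l+o_P(1)$. Now use (4.1) and $(1-\gamma)(1-1/n)/\omega\to\beta_\infty$ to obtain the first assertion.

The rank bound makes $C_{jl}(H)-C_{jl}(H_0)$ bounded, which gives the second. ∎

### 4.2 Arbitrary mean differences

**Lemma 5** *(a) If $p_1(\mathbf s)$ stays bounded, the finite-dimensional laws of $(C_{jl}-\alpha_j^lp_l)$ converge to those of $\mathbb Q_0$.*

*(b) For every $\mathbf s$, the variable $C_{11}-C_{21}$ has mean at least $\kappa_1p_1-\kappa_2$ and variance at most $\kappa_3$.*

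Proof: (a) We first show that $\mathrm EC_{jl}=\alpha_j^lp_l+o(1)$, by merging small entries of $\mathbf s$.

Remove the terms $a$ and $b$ from $M$. Let $g(x,y)$ be the value of $\mathrm EC_{jl}$ when $xe_af_a'+ye_bf_b'$ is put in their place. Let $\tilde g(x,y)$ be its value when $xe_af_a'+ye_af_b'$ is put there instead. Both values depend only on the singular values of the mean matrix. Hence $g-\tilde g$ is even in each variable and vanishes on both axes.

It follows that $4(g-\tilde g)(x,y)$ is obtained from $g-\tilde g$ by taking central second differences at the origin in both variables. Lemma 2(a) and (c), with $r=4$, give

$$|g(x,y)-\tilde g(x,y)|\le\kappa x^2y^2/k^2.$$

So replacing $s_a,s_b$ by the single entry $s_a+s_b$ changes $\mathrm EC_{jl}$ by at most $\kappa s_as_b$. The same is true of $p_l$, because $\beta(s)^l$ vanishes at zero and has a bounded second derivative.

Fix $\varepsilon\in(0,1)$, and merge pairs of positive entries below $\varepsilon$ for as long as possible. These entries have a bounded sum, and every merged entry is below $2\varepsilon$. Each merger raises $\sum s_a^2$ by $2s_as_b$, so the accumulated change in $\mathrm EC_{jl}$ and $p_l$ is $O(\varepsilon)$. Only $O(1/\varepsilon)$ nonzero entries remain, and Lemma 4 applies. Letting $\varepsilon\to0$ proves the claim about the mean.

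Now write $M=M_1+M_2$, where $M_1$ contains the terms with $s_a\ge1$. Then $M_1$ has bounded rank and $\|M_2\|_F^2=O(k)$. The Poincaré inequality and Lemma 2 give

$$\operatorname{Var}\{C_{jl}(M+G)-C_{jl}(M_1+G)\}\le\kappa k^{-2}\|M_2\|_F^2\to0.$$

The mean of this difference was found above. Lemma 4, applied to $M_1$, completes the proof of (a).

(b) We have $C_{11}-C_{21}=\omega^{-1}\operatorname{tr}H(P_1-P_2)$, so the variance bound follows from Lemma 2(b). Let $f_0$ be a unit vector in $\ker P_1$. Invariance under the orthogonal group of $\ker P_1$ gives

$$\mathrm E\operatorname{tr}H(P_1-P_2)=(1-\rho^2)\sum_{a=1}^k\mathrm E(f_a'Hf_a-f_0'Hf_0).$$

Terms with $s_a=0$ vanish. For any other $a$, let $x'$ be row $a$ of $X$, and let $R$ project onto the orthogonal complement of the other rows. Then $H=I-R+zz'$ with $z=Rx/|Rx|$.

The variable $q=f_a'Rf_a$ has the law of $f_0'Rf_0$. Also $\mathrm E(z'f_0)^2\le1/(K-k)$ by symmetry. Hence term $a$ is at least $\mathrm E(z'f_a)^2-1/(K-k)$.

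Given $R$, the variable $(z'f_a)^2$ has the law of $qy^2/(y^2+\chi^2_d)$, where $d=K-m$ and $y\sim N(\sqrt{ks_aq},1)$ is independent of $\chi_d^2$. With probability at least $1/4$, both $y^2\ge ks_aq$ and $\chi_d^2\le2K$. Therefore

$$\mathrm E(z'f_a)^2\ge\frac{s_a}{8(s_a+n)}\,\mathrm Eq^2.$$

Finally, $f_0'Rf_0=1/(1+g'W_-^{-1}g)$. Here $g$ is standard normal, and $W_-$ is an independent noncentral Wishart matrix of order $m-1$ with $K-1$ degrees of freedom. As in Lemma 2, $\mathrm E\operatorname{tr}W_-^{-1}\le(m-1)/(d-1)$. Jensen's inequality gives $\mathrm Eq\ge(d-1)/(K-2)$, which is bounded away from zero. Summing over $a$ proves (b). ∎

## 5 Performance accuracy in the limiting problem

Let $\mathbb Q_{1,\mathbf s}$ be $\mathbb Q_0$ with the $l$th pair shifted by $p_l(1,\alpha^l)$. Let $\mathbb Q_{2,\mathbf s}$ be $\mathbb Q_0$ with the $l$th pair shifted by $p_l(\alpha^l,1)$. For subcritical $\mathbf s$,

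$$\frac{d\mathbb Q_{j,\mathbf s}}{d\mathbb Q_0}=\exp\sum_{l\ge1}\Big(\frac{p_l\xi_{jl}}{2l}-\frac{p_l^2}{4l}\Big). \tag{5.1}$$

A rule $\varphi(\xi)\in[0,1]$ is the probability of deciding $j=1$. Its error at $\mathbf s$ is $\frac12\{\int(1-\varphi)\,d\mathbb Q_{1,\mathbf s}+\int\varphi\,d\mathbb Q_{2,\mathbf s}\}$. We define $V(\tau)$ as the minimax error over all configurations with $|\mathbf s|\ge\tau$.

**Lemma 6** *$V(\tau)$ is the supremum of the Bayes errors of finitely supported priors on subcritical configurations with $|\mathbf s|>\tau$. It is approached by the worst-case errors of continuous rules that depend on finitely many coordinates.*

Proof: Call the supremum $V_0$, so that $V_0\le V(\tau)$. The total variation distance between $\mathbb Q_{j,\mathbf s}$ and $\mathbb Q_{j,\mathbf s'}$ is at most $[\sum_l\{p_l(\mathbf s)-p_l(\mathbf s')\}^2/l]^{1/2}$. In particular, allowing $|\mathbf s|=\tau$ does not change $V_0$.

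The statistic $S_L=\sum_{l\le L}(\xi_{1l}-\xi_{2l})/(2l)$ has variance $\nu_L=\sum_{l\le L}(1-\alpha^l)/l$, which tends to infinity with $L$. Under $\mathbb Q_{1,\mathbf s}$ its mean is

$$\mu_L=\sum_{l\le L}\frac{(1-\alpha^l)p_l}{2l}\ge0,$$

and under $\mathbb Q_{2,\mathbf s}$ its mean is $-\mu_L$. Given $\varepsilon>0$, choose $L$ with $\Phi(-\sqrt{\nu_L}/16)\le\varepsilon$.

Let $\mathcal S$ be the set of configurations with $|\mathbf s|\ge\tau$ and $\mu_L\le\nu_L/4$. On $\mathcal S$, the sum $p_1$ is bounded and $\max_a\beta(s_a)^L\le1/2$. So the members of $\mathcal S$ are subcritical, $p_l$ decays geometrically and uniformly, and $\mathcal S$ has a finite $\varepsilon$-net in total variation.

Apply the minimax theorem for a finite parameter set to this net. Approximate the resulting rule, in $L^1$ of the finitely many laws involved, by a continuous rule $\varphi_0$ of finitely many coordinates. We may arrange that the error of $\varphi_0$ is at most $V_0+2\varepsilon$ on $\mathcal S$.

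Let $\varphi$ equal $\varphi_0$ when $|S_L|\le\nu_L/16$, follow the sign of $S_L$ when $|S_L|\ge\nu_L/8$, and interpolate linearly in between. On $\mathcal S$ this adds at most $\varepsilon$ to the error. When $\mu_L>\nu_L/4$, the error of $\varphi$ is at most $\varepsilon$. Hence its worst-case error is at most $V_0+3\varepsilon$. ∎

For subcritical $s$ define

$$v(s)=\log\frac{1-\alpha\beta(s)^2}{1-\beta(s)^2}=\log\Big(1+\frac{(1-\rho^2)(n-c)s^2}{cn+2cs+(c-n+1)s^2}\Big), \tag{5.2}$$

and put $v(s)=\infty$ otherwise. Let $s_*$ be the smallest positive subcritical stationary point of $v(s)/s^2$, with $s_*=\infty$ if there is none.

**Lemma 7** *The number $s_*$ is finite exactly when $c<n-1$. For $0<\tau<\infty$ and $s_0=\min(\tau,s_*)$,*

$$\sup_{N\ge1}\Phi\Big(-\frac N2\sqrt{v(\tau/N)}\Big)\le V(\tau)\le\Phi\Big(-\frac{\tau}{2s_0}\sqrt{v(s_0)}\Big). \tag{5.3}$$

Proof: For $N$ equal subcritical entries $s$, (5.1) shows that the log likelihood ratio between $j=1$ and $j=2$ is normal with variance $N^2v(s)$. This gives the lower bound.

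For $0\le b<1$ and $\beta=\beta(s)$, put

$$\psi_b(s)=\sum_{l\ge1}\frac{(1-\alpha^l)(b\beta)^l}l,\qquad \mathcal J(\beta,b)=\int_\alpha^1\frac{xb\beta_\infty-1}{(1-xb\beta)^2}\,dx.$$

The series is increasing in $s$, and it is infinite when $b\beta\ge1$. For $b\beta<1$, the relation $\beta/s=(\beta_\infty-\beta)/n$ gives

$$\frac{\psi_b(s)}s=\frac bn\int_\alpha^1\frac{\beta_\infty-\beta}{1-xb\beta}\,dx,\qquad
\frac{\partial}{\partial\beta}\frac{\psi_b(s)}s=\frac bn\mathcal J(\beta,b).$$

Similarly, the derivative of $v(s)/s^2$ with respect to $\beta$ is $2n^{-2}(\beta_\infty-\beta)\mathcal J(\beta,\beta)$. If $\beta_\infty\le1$, then $\mathcal J(\beta,\beta)<0$ throughout. If $\beta_\infty>1$, it is negative at zero and tends to $+\infty$ as $\beta\uparrow1$. This proves the first assertion.

Next, $\mathcal J(\cdot,b)$ has at most one zero, and it is negative before that zero and positive after it. If $b\beta_\infty\le1$, it is simply negative. Otherwise put $x_0=1/(b\beta_\infty)$. For every $x\ne x_0$, the integrand of $(1-x_0b\beta)^2\mathcal J(\beta,b)$ is strictly increasing in $\beta$, which proves the claim.

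Take $b=\beta(s_0)$. Then $\mathcal J(b,b)\le0$, with equality if $s_0=s_*$. Thus $s_0$ minimizes $\psi_b(s)/s$ on $(0,\tau]$, and $\psi_b(s_0)=v(s_0)$. For $|\mathbf s|\ge\tau$ it follows that

$$\sum_a\psi_b(s_a)\ge\frac{v(s_0)}{s_0}\sum_a\min(s_a,\tau)\ge\frac{\tau v(s_0)}{s_0}.$$

Under $\mathbb Q_{1,\mathbf s}$, the series $\sum_lb^l(\xi_{1l}-\xi_{2l})/(2l)$ equals the possibly infinite number $\frac12\sum_a\psi_b(s_a)$ plus a $N(0,v(s_0))$ variable. Deciding by its sign gives the upper bound. ∎

## 6 Evaluation of the minimax EPMC

### 6.1 The exact limit

We now construct priors under which the whole matrix $X$ is asymptotically no more informative than the $C_{jl}$.

Fix $N$. Let $\mathbb P_0$ be the law of $X$ with density proportional to $e^{-\operatorname{tr}W/2}(\det W)^{-N/2}$. Under $\mathbb P_0$, the matrix $W$ is Wishart with $K-N$ degrees of freedom. It is independent of $W^{-1/2}X$, which is uniformly distributed.

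**Lemma 8** *For each subcritical $\mathbf s=(s_1,\dots,s_N)$, zero entries allowed, there are priors for $(\delta,\Delta_1)$ with the following properties.*

*(a) The matrix $\delta$ has rank at most $N$, and its configuration converges in probability to $\mathbf s$.*

*(b) The ratios $\mathcal L_j=d\mathbb P_j/d\mathbb P_0$ are uniformly integrable under $\mathbb P_0$. They converge in law to (5.1), jointly for $j=1,2$ and finitely many such $\mathbf s$.*

Proof: Put $w_a=w(s_a)$ and $x_a=(c+s_a)/(n-c)$. Then

$$\frac{1+x_a}{1+(1-w_a)x_a}=1+s_a. \tag{6.1}$$

For an $m\times N$ matrix $\eta$ with columns $\eta_a$, let

$$\Omega_0=I+\sum_a\eta_a\eta_a',\qquad\Omega_1=I+\sum_a(1-w_a)\eta_a\eta_a'.$$

Let $\mathcal B=\{\eta:\|\eta'\eta-\operatorname{diag}(x_a)\|\le\varepsilon_k\}$, where $\varepsilon_k\to0$ will be chosen below. By (6.1), for large $k$ we have $0<\Omega_1\le\Omega_0$ on $\mathcal B$. Moreover, $\Omega_0\Omega_1^{-1}-I$ has the eigenvalues $s_a+o(1)$ and $m-N$ zeros.

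Draw $\eta$ from the density on $\mathcal B$ proportional to

$$(\det\Omega_0)^{-(K-k)/2}(\det\Omega_1)^{-k/2}. \tag{6.2}$$

Set $\Delta_1=\Omega_0^{-1}$, and draw the columns of $\sqrt\lambda\,\delta$ independently from $N(0,\Omega_1^{-1}-\Omega_0^{-1})$. The law of large numbers gives (a). This is the construction of Kiefer and Schwartz (1965), except for the restriction to $\mathcal B$, which permits $w_a\ge1$.

The factor (6.2) cancels the determinants in the density of $X$ given $\eta$. Hence $\mathbb P_j$ has density proportional to

$$e^{-\operatorname{tr}W/2}\int_{\mathcal B}\exp\Big\{-\frac12\sum_a\eta_a'X(I-w_aP_j)X'\eta_a\Big\}\,d\eta.$$

Let $\mathcal G_j$ be the event that all $I-w_aT_j$ are positive definite. On $\mathcal G_j$,

$$\mathcal L_j=c_k\Lambda_j\pi_j,\qquad\Lambda_j=\prod_a\Big\{e^{-b_k(w_a)/2}\prod_{\text{roots of }T_j}(1-w_at)^{-1/2}\Big\}. \tag{6.3}$$

Here $c_k$ is a constant. The factor $\pi_j$ is the conditional probability, given $X$, that the vectors $\eta_a=W^{-1/2}y_a$ form a matrix in $\mathcal B$, where the $y_a\sim N(0,(I-w_aT_j)^{-1})$ are independent.

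*Behaviour under $\mathbb P_0$.* The event $\mathcal G_j$ has probability tending to one. By (2.1), $y_a'y_b/k$ tends to $c+s_a$ for $a=b$ and to zero otherwise. For any $y$ independent of $W$, the form $y'W^{-1}y$ has the law of $|y|^2/\chi^2_{K-N-m+1}$. By polarization, $\eta'\eta\to\operatorname{diag}(x_a)$ in probability. So $\pi_j\to1$ in probability if $\varepsilon_k$ decreases slowly enough.

Lemma 3 gives $\Lambda_j\Rightarrow\exp\sum_lp_l\xi_{jl}/(2l)$, jointly in $j$ and $\mathbf s$. Since $\mathcal L_j$ has mean one, $c_k$ is bounded.

*Behaviour under $\mathbb P_j$.* By symmetry take $j=1$. Condition on the parameter and use the coupling of Lemma 4. Choose $\max_aw_a<w'<w''<1/\bar t$, and put

$$D(w)=\frac{\det(I-wP_1HP_1)}{\det(I-wP_1H_0P_1)}.$$

With probability tending to one, $D$ is analytic and bounded by a constant on $|w|\le w''$. This is because it is the determinant of the identity plus a matrix of bounded norm and rank at most $2N$. Near zero, (3.2) gives

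$$\log D(w)=-\sum_l\frac{\zeta_k^l}{l}\{C_{1l}(H)-C_{1l}(H_0)\}.$$

By Lemma 4, the Taylor coefficients of $D$ converge in probability to those of $\prod_a\{1-\beta(s_a)\zeta(w)\}$. By Cauchy's estimates, $D$ converges to this function uniformly on $|w|\le w'$, where the function has no zeros.

Therefore, with probability tending to one, $\det(I-wT_1)$ does not vanish on $[0,w']$, so that $\mathcal G_1$ holds. Also $\Lambda_1(H)=\Lambda_1(H_0)\prod_aD(w_a)^{-1/2}=O_P(1)$.

Since $\pi_j\le1$, (6.3) now shows that $\mathcal L_j$ is tight under $\mathbb P_j$. This is equivalent to uniform integrability under $\mathbb P_0$. Every limit law of $\mathcal L_j$ under $\mathbb P_0$ therefore has mean one, which forces $c_k\to\exp\{-\sum_lp_l^2/(4l)\}$. ∎

Combining the lemmas gives our main result.

**Theorem 1** *Under condition $A$, $\mathcal E^*(\tau)\to V(\tau)$ for every $0<\tau<\infty$, and the limit satisfies (5.3). In particular, with $v$ given by (5.2):*

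*(a) If $c\ge n-1$, or if $c<n-1$ and $\tau\le s_*$, then*

$$\mathcal E^*(\tau)\to\Phi\Big(-\tfrac12\sqrt{v(\tau)}\Big).$$

*(b) If $c<n-1$, then for every integer $N\ge1$,*

$$\mathcal E^*(Ns_*)\to\Phi\Big(-\tfrac N2\sqrt{v(s_*)}\Big).$$

*Consequently $\tau^{-2}\log V(\tau)\to-v(s_*)/(8s_*^2)$ as $\tau\to\infty$.*

Proof: For the lower bound, take a finitely supported prior as in Lemma 6. Pad its configurations with zeros to a common length $N$, and mix the corresponding priors of Lemma 8. The constraint $\lambda\mathcal D_{-1}^2\ge\tau k$ holds with prior probability tending to one. By Lemma 8(b), the first term in Lemma 1 converges to the Bayes error in the limiting problem. Hence $\liminf\mathcal E^*(\tau)\ge V(\tau)$.

For the upper bound, take a continuous rule $\varphi$ of finitely many coordinates with worst-case error at most $V(\tau)+\varepsilon$. Use the following classifier: decide by the sign of $C_{11}-C_{21}$ if $|C_{11}-C_{21}|>r$, and otherwise apply $\varphi$ to $(C_{jl})$. By Lemma 5(b) and Chebyshev's inequality, $r$ can be fixed so that the first step errs with probability at most $\varepsilon$ at every parameter point.

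Any sequence of parameter points satisfying the constraint has a subsequence on which $p_1$ either tends to infinity or stays bounded. In the first case the error tends to zero by Lemma 5(b). In the second, its upper limit is at most $V(\tau)+2\varepsilon$ by Lemma 5(a). Hence $\limsup\mathcal E^*(\tau)\le V(\tau)$.

In cases (a) and (b) the two sides of (5.3) coincide. The last assertion follows because $V$ is nonincreasing. ∎

Thus a mean difference of rank one is asymptotically least favourable in case (a), and one of rank $N$ in case (b).

### 6.2 The error floor

We next let the separation tend to infinity before the dimensions do.

**Theorem 2** *Assume $A$. If $c\le n-1$, then $\mathcal E^*(\infty)\to0$. If $n-1<c<n$, then $\mathcal E^*(\infty)$ converges to (1.1).*

Proof: We have $\mathcal E^*(\infty)\le\mathcal E^*(\tau)$. Applying Theorem 1 and letting $\tau\to\infty$ gives both upper bounds.

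For the lower bound, let $c>n-1$ and fix a large $k$, so that $d=K-m<k-1$. Repeat the construction of Lemma 8 with $N=1$, with no restriction on $\eta$, and with

$$\Omega_1=I+\eta\eta',\qquad\Omega_0=I+(1+\nu)\eta\eta'.$$

As $\nu\to\infty$, the function (6.2) multiplied by $(1+\nu)^{(K-k)/2}$ increases to $|\eta|^{-(K-k)}(1+|\eta|^2)^{-k/2}$. This is integrable on $\mathbb R^m$, because $K-k<m<K$. Given $\eta$, the variable $\lambda\mathcal D_{-1}^2$ has the law of $\nu|\eta|^2(1+|\eta|^2)^{-1}\chi^2_k$. It therefore tends to infinity in probability.

The ratio $d\mathbb P_j/d\mathbb P_0$ is now exactly proportional to $\prod_{\text{roots}}(1-t+1/\nu)^{-1/2}$. Lemma 1 and monotone convergence give

$$\mathcal E^*(\infty)\ge\tfrac12\int\min(\mathcal L_1,\mathcal L_2)\,d\mathbb P_0,\qquad\mathcal L_j\propto\prod_{\text{roots of }T_j}(1-t)^{-1/2},$$

where $\mathcal L_j$ is normalized to have mean one.

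We have $\prod(1-t)=\det(Q'P_jQ)$, where the columns of $Q$ are an orthonormal basis of $\ker X$. Under $\mathbb P_0$ this is a Wilks statistic, that is, a product of independent variables $B_i\sim\mathrm{Beta}\{(k-i+1)/2,(K-k)/2\}$, $i\le d$ (Anderson, 2003, Section 8.4). By Jensen's inequality,

$$\int\mathcal L_j^2\,d\mathbb P_0\le\prod_{i=1}^d\mathrm EB_i^{-1}\,\mathrm EB_i\le\frac{k(k-1)}{(k-d)(k-d-1)}=O(1).$$

So the $\mathcal L_j$ are uniformly integrable. Since $t_+<1$ and $\zeta(1)=\beta_\infty$, Lemma 3 applies with $w=1$. Hence $(\mathcal L_1,\mathcal L_2)$ converges in law to (5.1) with $p_l=\beta_\infty^l$. The corresponding Bayes error is $\Phi(-\frac12\sqrt{v(\infty)})$, where $v(\infty)$ is the limit of (5.2). This is (1.1). ∎

Table 1 shows the limits for one training subject from each population.

Table 1: Limiting minimax EPMC for $n=2$, computed from Theorems 1 and 2.

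| $c$ | $\tau=5$ | $\tau=20$ | $\tau=100$ | $\tau=\infty$ |
|---|---|---|---|---|
| 1.0 | 0.31 | 0.23 | 0.17 | 0 |
| 1.1 | 0.33 | 0.28 | 0.25 | 0.24 |
| 1.5 | 0.40 | 0.37 | 0.36 | 0.35 |

### 6.3 Relation to linear classifiers

Call a classifier *linear* if it compares a linear function of the new observation with a threshold. The coefficients and the threshold may depend arbitrarily on the training sample.

**Theorem 3** *Let $n,m,u$ and $\tau<\infty$ be fixed.*

*(a) If $m\ge(n-1)(u-1)+2$, every linear classifier has worst-case EPMC at least $1/2$ on $\{\lambda\mathcal D_{-1}^2\ge\tau k\}$.*

*(b) If $m\ge n(u-1)$, then $\mathcal E^*(\tau)=1/2$.*

Proof: Give the first part of an observation the same law in both populations. Let the first $m-1$ rows $Y_-$ of a contrast matrix be standard normal. Let its last row be the transpose of

$$Y_-'b+\mu+\sigma(\pm\vartheta/2+g),$$

where the sign indicates the population and $g\sim N(0,I_k)$. Then $\mathcal D_{-1}^2=|\vartheta|^2$ for all $b$, $\mu$ and $\sigma\ne0$. Fix $\vartheta$ with $\lambda|\vartheta|^2\ge\tau k$.

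(a) Take $\sigma=1$ and $(b,\mu)\sim N(0,\nu^2I_{m-1+k})$. Given its matrices $Y_-$, the training sample depends on $(b,\mu)$ through $nk$ linear forms. Since $m-1+k>nk$, these forms annihilate a unit vector $(b^*,\mu^*)$, and necessarily $b^*\ne0$. The component of $(b,\mu)$ along this vector is $N(0,\nu^2)$ and is independent of the training sample.

Let $\ell$ be the classifier's coefficient vector on the last row of the new contrast matrix. Condition on everything except that component and the new subject's label. The score is then normal with standard deviation $\nu|\ell'(Y_-'b^*+\mu^*)|$, where $Y_-$ belongs to the new subject. The label changes its mean by $\ell'\vartheta$.

If $\ell=0$, the label has no effect. Otherwise $\ell'(Y_-'b^*+\mu^*)/|\ell|$ is normal with variance $|b^*|^2$ given the training sample. So the prior average of the EPMC differs from $1/2$ by at most

$$\mathrm E\min\Big\{1,\frac{|\vartheta|}{\nu|b^*||z|}\Big\},$$

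where $z\sim N(0,1)$ is independent of $b^*$. The law of $b^*$ does not depend on $\nu$, so this tends to zero as $\nu\to\infty$.

(b) Take $b\sim N(0,\nu^2I)$ and condition on the first $m-1$ rows $X_-$ of $X$. As $\nu\to\infty$, the total variation distance between the two laws of the last row tends to that between their projections on $\ker X_-$.

If $m>K$, this kernel is trivial. If $m=K$, the projections are $\sigma(a_j+z)$ with constants $a_1,a_2$ and $z\sim N(0,1)$. Their distance tends to zero when $\sigma$ has a random sign and $\log|\sigma|$ is uniform on a growing interval. Lemma 1 gives $\mathcal E^*(\tau)\ge1/2$, and a coin attains this value. ∎

**Remark 1** *The proof of (b) with $k=1$ applies to the first part of the observations. When $m\ge n$, it gives priors with arbitrarily large $\mathcal D_1^2$ under which the joint law of these parts is almost the same for both labels. So for $m\ge n$, adding a lower bound on $\mathcal D_1^2$ leaves $\mathcal E^*(\tau)$ unchanged, and a lower bound on $\mathcal D_1^2+\mathcal D_{-1}^2$ alone gives minimax EPMC $1/2$. This is why we measure separation on the contrasts.*

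Finally, consider the contrast classifier of Roy and Pavlenko (2016),

$$\mathcal C_{-1}=\operatorname{tr}\{(Y-\hat\mu)'\hat\Delta_1^{-1}\hat\delta\}.$$

Here $\hat\mu$ and $\hat\delta$ are the midpoint and the difference of the sample means, and $\hat\Delta_1$ is the pooled estimator with $(n-2)k$ degrees of freedom. It is defined only for $m\le(n-2)k$.

**Corollary 1** *Assume $A$ with $c<n-2$. For every $0<\tau<\infty$, the worst-case EPMC of $\mathcal C_{-1}$ has lower limit strictly greater than $V(\tau)$.*

Proof: Take $\Delta_1=I$ and $\lambda\mathcal D_{-1}^2=\tau k$, and put $y=c/(n-2)$. Given $(\hat\delta,\hat\Delta_1)$, the score is normal with mean $\pm\frac12\operatorname{tr}\delta'\hat\Delta_1^{-1}\hat\delta$ and variance $(1+1/n)\|\hat\Delta_1^{-1}\hat\delta\|_F^2$. The standard inverse Wishart limits give, in probability,

$$\frac{\operatorname{tr}\delta'\hat\Delta_1^{-1}\hat\delta}{\mathcal D_{-1}^2}\to\frac1{1-y},\qquad\frac{\|\hat\Delta_1^{-1}\hat\delta\|_F^2}{mk}\to\frac4{n(1-y)^3}.$$

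The EPMC therefore tends to

$$\Phi\Big(-\frac\tau2\sqrt{(1-\rho^2)\Big(\frac1c-\frac1{n-2}\Big)}\Big).$$

On the other hand, put $\bar x=(1+\alpha)/2$. For subcritical $s>0$ and $\beta=\beta(s)$,

$$\frac{v(s)}{s^2}=\frac1{n^2}\int_\alpha^1\frac{(\beta_\infty-\beta)^2}{1-x\beta^2}\,dx\ge\frac{1-\alpha}{n^2}\cdot\frac{(\beta_\infty-\beta)^2}{1-\bar x\beta^2}\ge\frac{1-\alpha}{n^2}\Big(\beta_\infty^2-\frac1{\bar x}\Big).$$

The first inequality is Jensen's, and the second is equivalent to $(\bar x\beta\beta_\infty-1)^2\ge0$. The right side equals $(1-\rho^2)(1/c-1/n_*)$ with $n_*=n-2/(1+\rho^2)>n-2$. Now apply the upper bound in (5.3). ∎

## 7 Conclusions and scope for the future

For normal BCS data with equal sample sizes, and with separation measured on the contrasts, we have shown the following.

- For fixed $n$ and $m/u\to c\in(0,n)$, the minimax EPMC over all classifiers converges to $V(\tau)$.
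- In this framework the constraint $m<n$ can be relaxed to $m\sim cu$ for any $c<n$. No classifier is uniformly better than chance once $m\ge n(u-1)$.
- For $n-1<c<n$, only nonlinear classifiers are uniformly better than chance, and their limiting worst-case error cannot fall below (1.1).

For $c<n-1$ and $\tau$ strictly between consecutive positive multiples of $s_*$, we have identified the limit as $V(\tau)$, but in closed form we have only the bounds (5.3). The classifier of Theorem 1 depends on $\tau$ and on the tolerance $\varepsilon$, and we give no rate of convergence. Unequal sample sizes and growing $n$ are not treated here.
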